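# Forgetting Without Finding: Exact Unlearning from a Random Sample of the Forget Set, and What It Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender who discovers poisoned training data has usually found only part of it, and retraining without that part leaves the rest in the model. We show that a suitably randomised learner lets the rest be removed exactly, without being found. Suppose that at most $m$ records are unwanted and that each is reported independently with a known probability $\rho\le 1/2$. We ask for a model whose distribution, over the report and the algorithm's coins, equals that of the same learner trained on the clean data.

We first characterise the learners that allow this. We then show that added noise achieves it for every pipeline of $k$ adaptive sums of vectors in the unit ball of $\mathbb R^d$. This class includes self-trained ridge regression on bounded features and clipped full-batch gradient descent on any network. The optimal worst-case mean squared error per coordinate is $\Theta(k(m+kd)/\rho^2)$. For an extra factor $\log m$, a deletion takes at most four reruns on average. Finally, choosing the best of $N$ candidates with bounded losses has optimal error $\min\{m,\sqrt m\,N^{1/4}\}/\rho$, up to logarithms. The lower bounds concern learners that are accurate on datasets of every size.

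## 1 Introduction

Machine unlearning usually starts from a list of the records to forget. After a poisoning attack there is no complete list. The defender inspects some of the data, finds a few bad records, and knows that more remain. Goel et al. (2024) call this *corrective unlearning*. They show experimentally that retraining without the discovered records can fail even when most poisons have been found.

Bhattacharjee et al. (2026) make the difficulty sharp. They prove exact deletion for closed-form pipelines of ridge regression, model selection and self-training. Yet with 10% of the poisons known, their exact ridge head keeps a backdoor just as retraining does. Their layer edit suppresses the backdoor, but a few training steps restore it. They conclude that exactness can reach no further than the request. This leads to two questions.

1. Can a deletion be exact for records that the request does not name?
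2. How much accuracy does that cost, for sums and for discrete choices?

**Yes, if the request is a random sample at a known rate.** The learner adds noise to its sums. At deletion time, the reported records are used to reshape that noise. The unreported records stay in the data, and their contribution completes the reshaped noise to the original noise distribution. The result has exactly the distribution of clean training. Hence every probe and every relearning attack on it succeeds with the same probability as on the clean model.

**Sums cost $\sqrt m$, but choices can cost $m$.** To hide $m$ records, differential privacy uses noise proportional to $m$. For a fixed pipeline, our noise grows as $\sqrt m$. A choice among many candidates behaves differently, for a reason that comes from polynomial approximation.

**Contributions.** Throughout, at most $m$ records are unwanted, and each is reported independently with known probability $\rho\le1/2$.

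1. **A characterisation for all learners** (Theorem 1). Only one deletion rule can be exact, and it exists exactly when certain explicit signed measures are nonnegative.
2. **Exact deletion for every pipeline of bounded sums, after adding noise** (Theorem 2). The worst-case error is optimal up to a constant, and a version with an extra logarithm is efficient.
3. **The cost of selection**, up to logarithms (Theorem 3).
4. **The learnable classes** (Corollary 4). In the realisable PAC model, they are those learnable with pure differential privacy.

## 2 Background: what a partial request must achieve, and the learners we study

**What counts as a correct deletion.** A dataset $D$ is a finite multiset of records. A randomised learner returns a model with distribution $P_D$. An unknown set $F\subseteq D$ with $|F|\le m$ is unwanted. The request $S$ contains each record of $F$ independently with probability $\rho$, and nothing else. A deletion rule sees $D$ and $S$.

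The rule is *exact* if, for every $D$ and every such $F$, its output has distribution $P_{D\setminus F}$. The probability is over $S$ and the rule's coins. For $\rho=1$ this is the requirement of Ginart et al. (2019). We call a learner *correctable* if it has an exact rule. Nothing is assumed about what the unwanted records look like. They may even be copies of clean ones.

**Sum pipelines.** A sum pipeline has $k$ rounds. In each round it maps every record to a vector in the unit ball of $\mathbb R^d$ and receives an estimate of the sum. The map may depend on all earlier estimates. The model is any function of the estimates.

With bounded and rescaled features, a ridge fit takes one round, validation scoring takes one, and each step of self-training takes one. Full-batch gradient descent with clipped gradients takes one round per step. We need neither convexity nor smoothness.

**Selection.** Each record gives a loss in $[-1,1]$ to each of $N$ candidates. The learner must return a candidate whose total loss is close to the smallest.

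## 3 Exact deletion from a partial request

We first identify the rule, and then design learners for which it can be run.

**Step 1: the rule is forced.** If $S$ is empty, $F$ might be empty too, so the rule must sample from $P_D$. Now let $F=\{z\}$. The request is empty with probability $1-\rho$. On the request $\{z\}$, the rule must therefore make up the difference by sampling from
$$P_D+\tfrac1\rho\,(P_{D-z}-P_D).$$
We call this *over-deleting* $z$.

**Theorem 1 (Only over-deletion can be exact; informal).** *A learner is correctable if and only if over-deleting any $m$ or fewer records never produces a negative probability. The exact rule is then unique in distribution.*

It follows that a deterministic learner that uses its data is never correctable. So some randomness has to be added to a closed-form pipeline.

**Step 2: hidden records can stand in for noise.** Suppose the learner only counts records. Let it add $m$ independent geometric variables, with $\Pr[G=j]=\rho(1-\rho)^j$ for $j\ge0$, and subtract their total mean. On a request $S$, count $D\setminus S$, add only $m-|S|$ geometric variables, and subtract the same constant.

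Pair each unwanted record with one of the $m$ variables. If the record is reported, the pair contributes $0$. Otherwise it contributes $1+G$. This mixture has exactly the distribution of $G$, so the record has vanished.

**The result.** In a real pipeline the hidden records point in unknown directions, and those directions depend on earlier noise. One noise distribution still handles every case.

**Theorem 2 (Sum pipelines; informal).** *Let $\rho\le1/2$. Adding a Gaussian vector and one exponential-tailed vector makes every sum pipeline correctable, with mean squared error $O(k(m+kd)/\rho^2)$ per coordinate. For some pipelines, no correctable learner does better on datasets of all sizes. If $m$ is replaced by $m\log(2m)$ in the error, an exact deletion takes at most four reruns on average.*

**What it costs.** Fix $k$, $d$ and $\rho$, and let there be $n$ clean records. The error in their averages is $O(\sqrt m/n)$. Even with $m=n$, this has the same order as the sampling error. A one-round pipeline, such as a ridge fit, needs only its stored sums and the reported records to delete.

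## 4 Choosing among candidates

### 4.1 The cost of selection

One could add noise to all $N$ scores using Theorem 2, but the error would be at least of order $\sqrt{mN}/\rho$. Publishing only the winner is cheaper.

**Theorem 3 (Selection; informal).** *Let $\rho\le1/2$, and let $m$ and $N$ exceed an absolute constant. Over datasets of all sizes, the best error of a correctable selector is*
$$\min\{m,\ \sqrt m\,N^{1/4}\}/\rho,$$
*up to factors polynomial in $\log m$ and $\log N$.*

Correctability forces the output probabilities to be very smooth. Over a range $\alpha$ of scores, they behave like polynomials of degree about $(\alpha\rho)^2/m$. A selector must detect whether *any* candidate beats a baseline, which needs degree of order $\sqrt N$. Our upper bound builds a selector from a polynomial of about that degree.

This cost comes from exactness. If a fixed total variation error is allowed, the dependence on $N$ is only polylogarithmic (Remark 5).

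### 4.2 What can be learned

**Corollary 4 (informal).** *For fixed $m$ and $\rho$, a class is PAC learnable by correctable learners if and only if it is PAC learnable with pure differential privacy. Here learning is realisable and may be improper.*

## 5 Related work

**Exact deletion.** Cao and Yang (2015) delete by subtracting from sums. Bhattacharjee et al. (2026) carry this through selection and self-training. Ullah and Arora (2023) couple noisy runs of adaptive queries. All of these are given the whole forget set. We add exactness for records outside the request.

**Corrective unlearning and poisoning.** Goel et al. (2024) introduce the problem with a uniformly sampled request. Their evaluation, like that of Newatia et al. (2026), is empirical. Certified defences bound the effect of poisons, with bounds that weaken as poisons are added (Ma et al., 2019; Rose and Oprea, 2026). Goldwasser et al. (2024) remove backdoors without detecting them, under assumptions on the true labels. We add equality with clean training, for arbitrary data and poisons, given a randomly sampled request.

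**Sampling and privacy.** Weighting a sample by $1/\rho$ corrects the mean of a sum (Horvitz and Thompson, 1952). Over-deletion applies this idea to the whole output distribution. Negative binomial noise (Ghazi et al., 2020), norm-exponential noise (Hardt and Talwar, 2010) and softmax selection (McSherry and Talwar, 2007) are known from differential privacy. Appendix C lists the other tools we borrow.

## 6 Limitations

*The request.* Reports must be independent, and $\rho$ must be known. A rule that is exact for two rates forces the learner to ignore its data. Exactness is not conditional on $S$, so it does not cover an observer who knows the request.

*The reference.* We match the noisy learner on clean data. How noisy sums affect predictions depends on the pipeline, and the $kd$ term is large for deep networks.

*Cost.* For $k>1$ the rule reruns training. We give no efficient rule for the $N^{1/4}$ selector. We assume exact real arithmetic and report no experiments.

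*Lower bounds.* They use arbitrarily large datasets. Smaller errors may be possible under a size limit.

## 7 Conclusion

A random sample of the forget set, drawn at a known rate, is enough for exact deletion once the learner is suitably randomised. For a fixed pipeline of sums, the price grows as the square root of the number of unwanted records. For a choice among many candidates, it grows almost linearly.

## Impact Statement

These results may help defenders who audit a random part of their data. An attacker who can influence which records are reported breaks the sampling assumption, and the guarantee then does not apply.

## Appendix A: Formal statements

### A.1 Notation and the characterisation

Fix an integer $m\ge1$ and $0<\rho\le1/2$. Copies of a record count separately in sums over subsets. All maps are measurable, $|\cdot|$ on vectors is the Euclidean norm, and $c,C$ are positive absolute constants.

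On functions of datasets, define the commuting operators
$$(M_z\psi)(D)=\psi(D-z),\qquad \Gamma_z=(1-1/\rho)I+M_z/\rho .$$
Applying $\prod_{z\in S}\Gamma_z$ to $D\mapsto P_D$ gives a signed measure of total mass one:
$$Q_{D,S}=\sum_{T\subseteq S}\rho^{-|T|}(1-1/\rho)^{|S|-|T|}\,P_{D\setminus T}.\tag{1}$$

**Theorem 1.** *A learner is correctable if and only if $Q_{D,S}\ge0$ for all $S\subseteq D$ with $|S|\le m$. Every exact rule samples from $Q_{D,S}$. In particular, a correctable learner satisfies*
$$P_\emptyset\ge(1-\rho)^{|D|}P_D.\tag{2}$$
*If it is deterministic, or if one rule is exact at two different rates, then $P_D$ does not depend on $D$.*

### A.2 Sum pipelines

A pipeline is a list of maps $q_r(z;a_1,\dots,a_{r-1})\in\mathbb R^d$ of norm at most one, for $r=1,\dots,k$. For a transcript $a=(a_1,\dots,a_k)$, let $q_z(a)\in\mathbb R^{kd}$ be their concatenation. A learner that outputs $a$ has error
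$$\sigma^2=\sup_D\frac1{kd}\,\mathbb E\Big|a-\sum_{z\in D}q_z(a)\Big|^2.$$

**Theorem 2.**

*(a) There is an additive noise distribution, depending only on $k,d,m,\rho$, that makes every pipeline correctable with $\sigma^2\le Ck(m+kd)/\rho^2$.*

*(b) There is another, with $\sigma^2\le Ck(m\log(2m)+kd)/\rho^2$, whose exact rule takes at most four trials in expectation. A trial is one run of the pipeline, plus $O(mkd)$ real operations and draws from explicit one-dimensional distributions.*

*(c) For every $k,d$ there is a pipeline on which every correctable learner has $\sigma^2\ge ck(m+kd)/\rho^2$.*

*(d) For estimating $|D|$, the least error of a correctable learner is exactly $m(1-\rho)/\rho^2$.*

### A.3 Selection and learnability

For records $z\in[-1,1]^N$, let $f(D)=\sum_{z\in D}z$. A selector has error $\alpha$ if, on every $D$, it returns with probability at least $0.9$ an index $h$ with $f_h\le\min_g f_g+\alpha$. Let $\alpha^*$ be the infimum over correctable selectors.

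**Theorem 3.** *For $N\ge2$,*
$$\alpha^*\le\frac C\rho\min\big\{m\log N,\ \sqrt m\,N^{1/4}\log^{5/2}N\big\}.$$
*For $m,N\ge C$,*
$$\alpha^*\ge\frac c\rho\min\big\{m/\sqrt{\log m},\ \sqrt m\,N^{1/4}\big\}.$$

**Corollary 4.** *Fix $\varepsilon>0$. A binary concept class is PAC learnable by correctable learners if and only if it is PAC learnable by $(\varepsilon,0)$-differentially private learners. Learning is realisable and may be improper.*

**Remark 5 (The price of exactness).** Suppose the rule need only be within total variation $\delta\in(0,1)$ of $P_{D\setminus F}$. Then Gaussian noise with $\sigma^2=O(km\log(2m/\delta)/\rho^2)$ suffices for pipelines. Error $O(\sqrt m\log^{3/2}N/(\rho\delta))$ suffices for selection.

## Appendix B: Proofs

### B.1 Proof of Theorem 1

We have $(1-\rho)I+\rho\Gamma_z=M_z$. Multiplying over $z\in F$ gives
$$\sum_{S\subseteq F}\rho^{|S|}(1-\rho)^{|F|-|S|}Q_{D,S}=P_{D\setminus F}.\tag{3}$$
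So if the measures $Q_{D,S}$ are nonnegative, sampling from them is exact.

Conversely, the output distributions of any exact rule satisfy (3) in place of the $Q_{D,S}$. The term $S=F$ has a nonzero coefficient, so induction on $|F|$ shows that the solution is unique.

Nonnegativity for $S=\{z\}$ says $P_{D-z}\ge(1-\rho)P_D$, which gives (2). For point masses, (2) forces $P_D=P_\emptyset$. Finally, $Q_{D,\{z\}}=P_D+(P_{D-z}-P_D)/\rho$ is the same at two rates only if $P_{D-z}=P_D$. ∎

Since (1) is linear, correctability survives post-processing and mixing over data-independent coins.

### B.2 Proof of Theorem 2(a)

**The density of a transcript.** Add one coordinate to each $q_r$ so that its norm is exactly one. The pipeline ignores the extra answer. Divide all vectors by $\sqrt k$. Now $q_z(a)$ is a unit vector in $\mathbb R^K$, where $K=k(d+1)$, and each block has norm $k^{-1/2}$. Undoing the scaling multiplies squared errors by $k$.

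The learner draws a noise vector from a density $p$ on $\mathbb R^K$ and adds its $r$-th block in round $r$. The map $a\mapsto a-\sum_Dq_z(a)$ translates each block by a function of the earlier blocks. It is therefore a bijection that preserves Lebesgue measure, and $P_D$ has density $p(a-\sum_Dq_z(a))$.

Let $\kappa_q=(\delta_0-(1-\rho)\delta_q)/\rho$, where $\delta_q$ is a point mass. By (1), with $S=\{z_1,\dots,z_s\}$, the density of $Q_{D,S}$ at $a$ is
$$\big(p*\kappa_{q_{z_1}(a)}*\dots*\kappa_{q_{z_s}(a)}\big)(x),\qquad x=a-\sum_{z\in D\setminus S}q_z(a).\tag{4}$$
It suffices to make this convolution nonnegative for every *fixed* list of at most $m$ unit vectors $q_z$.

**The noise.** Let $\lambda_\varepsilon(x)\propto e^{-\varepsilon|x|}$ be a density on $\mathbb R^K$. Its radius has a gamma distribution, so each coordinate has variance $(K+1)/\varepsilon^2$. Take
$$p=\lambda_\varepsilon*\mathcal N(0,VI),\qquad V=600m/\rho^2,\qquad\varepsilon=\rho/600.$$
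This gives the stated error.

Let $\mathcal E$ be the span of the $q_z$, and put $q_T=\sum_{z\in T}q_z$. Convolving $\mathcal N(0,VI_{\mathcal E})$ with the $\kappa_{q_z}$ multiplies its density by
$$Z_S(y)=\rho^{-|S|}\sum_{T\subseteq S}(\rho-1)^{|T|}\exp\frac{\langle q_T,y\rangle-|q_T|^2/2}{V}.$$
So (4) equals $\mathbb E[g(x-Y)Z_S(Y)]$, where $Y\sim\mathcal N(0,VI_{\mathcal E})$ and $g=\lambda_\varepsilon*\mathcal N(0,VI_{\mathcal E^\perp})$. Note that $e^{-\varepsilon|y|}\le g(x-y)/g(x)\le e^{\varepsilon|y|}$.

**$Z_S$ is positive on a large ball.** We show by induction on $j=|S|$ that
$$Z_S\ge3^{-j}\quad\text{and}\quad|\nabla\log Z_S|\le\rho/4\qquad\text{on }|y|\le\rho V/4-j.$$
The case $j=0$ is clear. For $z\in S$ put
$$U_z=(1-\rho)\,e^{(\langle q_z,y\rangle-1/2)/V}\,Z_{S-z}(y-q_z).$$
Separating the terms with $z\in T$ gives
$$Z_S=\frac{Z_{S-z}-U_z}{\rho},\qquad\nabla Z_S=-\frac1{\rho V}\sum_{z\in S}q_zU_z.$$
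By induction, $0\le U_z\le e^{-\rho}e^{\rho/4}e^{\rho/4}Z_{S-z}(y)$. Since $(1-e^{-\rho/2})/\rho\ge1/3$, we get $Z_S\ge Z_{S-z}/3\ge U_z/3$. Hence $|\nabla\log Z_S|\le3m/(\rho V)\le\rho/4$. This completes the induction. In particular, $Z_S\ge3^{-m}$ for $|y|\le R:=\rho V/5$.

**$Z_S$ is not too large elsewhere.** Let $\zeta$ have the distribution of $Y$, and put $u_z=\langle q_z,y+i\zeta\rangle/V$. Expanding the product shows that
$$Z_S(y)=\mathbb E\prod_{z\in S}\Big(1-\tfrac{1-\rho}{\rho}(e^{u_z}-1)\Big).$$
Each factor has modulus at most $1+(e^{|u_z|}-1)/\rho\le e^{|u_z|/\rho}$. Also $\sum_z|u_z|/\rho\le\varepsilon(|y|+|\zeta|)$. Using $\varepsilon|\zeta|\le|\zeta|^2/(4V)+\varepsilon^2V$ and $\mathbb Ee^{|\zeta|^2/(4V)}\le2^{m/2}$, we obtain
$$|Z_S(y)|\le2^{m/2}e^{m/600}e^{\varepsilon|y|}.$$

**The ball outweighs the rest.** For $|y|>R$ we have $2\varepsilon|y|\le|y|^2/(4V)-3m$. So this region contributes at most $2^me^{m/600-3m}g(x)\le e^{-2.3m}g(x)$ in absolute value.

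With probability at least $1/2$, $|Y|\le\sqrt{2mV}\le R$. So the ball contributes at least $\frac123^{-m}e^{-0.06m}g(x)\ge e^{-1.9m}g(x)$. Thus (4) is positive. ∎

### B.3 Proof of Theorem 2(b)

Keep the normalisation of B.2, but now take
$$\varepsilon=\rho/2,\qquad v=8\ln(6m)/\rho^2,\qquad p=\lambda_\varepsilon*\mathcal N(0,(m+1)vI).$$

**One reported record.** For a unit vector $q$, the measure $\mathcal N(0,vI)*\kappa_q$ is a product. It is Gaussian on $q^\perp$, and along $q$ it is
$$\nu(dt)=\rho^{-1}\big(1-e^{(t-t_0)/v}\big)\,\mathcal N(0,v)(dt),\qquad t_0=\tfrac12+v\ln\tfrac1{1-\rho}\ge\rho v.$$
Write $\nu=\nu^+-\nu^-$. The two parts lie to the left and right of $t_0$. We have
$$\int e^{\varepsilon t}d\nu^+\ge\int e^{\varepsilon t}d\nu=e^{\varepsilon^2v/2}\,\frac{1-(1-\rho)e^{\varepsilon}}\rho\ge\tfrac13e^{\rho^2v/8}.$$
For $t>t_0$, $\rho^{-1}(e^{(t-t_0)/v}-1)\le e^{(t-t_0)/(\rho v)}\le e^{\varepsilon(t-t_0)}$. Hence $\int e^{\varepsilon t}d\nu^-\le e^{\rho^2v/2-\varepsilon t_0}\le1$, and
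$$\eta:=\frac{\int e^{\varepsilon t}d\nu^-}{\int e^{\varepsilon t}d\nu^+}\le3e^{-\rho^2v/8}=\frac1{2m}.\tag{5}$$
Let $w=\nu^+(\mathbb R)=1+\nu^-(\mathbb R)$. Because $\nu^-$ lies to the right of $\nu^+$, we have $(w-1)/w\le\eta$. So $w^{-m}\ge1/2$. Let $\mu$ be the probability measure proportional to $e^{\varepsilon t}\nu^-(dt)$.

**One trial.** Let $s=|S|$.

1. Draw $\ell\sim\lambda_\varepsilon$, $y_0\sim\mathcal N(0,(m+1-s)vI)$, and $t_z\sim\nu^+/w$ for each $z\in S$.
2. Run the pipeline on $D\setminus S$ with noise $\ell+y_0+\sum_{z\in S}y_z$, where $y_z$ is generated as follows. Before the run, draw $(\tau_1,\dots,\tau_k)\sim\mathcal N(0,vI_k)$ conditioned on $k^{-1/2}\sum_r\tau_r=t_z$. In round $r$, the block $q_r(z;a_{<r})$ is known. Give the $r$-th block of $y_z$ component $\tau_r$ in that direction, and fresh $\mathcal N(0,v)$ components in the orthogonal directions.
3. Choose each nonempty $T\subseteq S$ with probability $\eta^{|T|}$, and otherwise choose $T=\emptyset$. This is possible since $(1+\eta)^s-1<1$, and is done by drawing $|T|$ first. Draw $t'_z\sim\mu$ for $z\in T$, and set
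$$\beta_T=e^{-\varepsilon\sum_T(t'_z-t_z)}\,\frac{\lambda_\varepsilon\big(\ell-\sum_T(t'_z-t_z)q_z(a)\big)}{\lambda_\varepsilon(\ell)}.$$
4. Accept $a$ with probability $1/2$ if $T=\emptyset$, and with probability $(1+(-1)^{|T|}\beta_T)/2$ otherwise.

Since $t'_z\ge t_z$, the triangle inequality gives $\beta_T\in(0,1]$. Given steps 1 and 2, the acceptance probability is $\frac12\sum_{T\subseteq S}(-\eta)^{|T|}\mathbb E_{t'}\beta_T$.

**The accepted distribution.** For fixed vectors $q=(q_z)$, let $n_{t,q}$ be the density of $y_0+\sum_zy_z$ given $t$. Here $y_z\sim\mathcal N(t_zq_z,\,v(I-q_zq_z^\top))$.

Condition on $\ell$ and all the $\tau$'s, multiply the densities of the $k$ rounds, and integrate out the $\tau$'s. This shows that, given $t$, the pair $(\ell,a)$ has density $\lambda_\varepsilon(\ell)\,n_{t,q(a)}(x-\ell)$, with $x$ as in (4).

Fix $a$ and multiply by the acceptance probability. In the term for $T$, substitute $\ell'=\ell-\sum_T(t'_z-t_z)q_z(a)$. This replaces $t_z$ by $t'_z$ in $n_{t,q(a)}$ for each $z\in T$. The old variable $t_z$ then integrates out:
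$$\eta\,e^{-\varepsilon t'}\mu(dt')\int e^{\varepsilon t}d\nu^+=\nu^-(dt').$$
Summing over $T$, the density of producing and accepting $a$ is
$$\frac1{2w^s}\int(\lambda_\varepsilon*n_{t,q(a)})(x)\prod_{z\in S}(\nu^+-\nu^-)(dt_z).$$
This is (4) divided by $2w^s$. So $Q_{D,S}\ge0$, and a trial succeeds with probability $1/(2w^s)\ge1/4$. The first accepted transcript has distribution $Q_{D,S}$. ∎

### B.4 Proof of Theorem 2(c) and (d)

Let the records be $z\in\{\pm d^{-1/2}\}^{kd}$, with $q_z(a)=z$. Take a correctable learner with finite $\sigma^2$.

**The term in $m$.** Fix a record $z$. Let $e$ be the component of the error in the direction $z/\sqrt k$. Let $b(D)$ and $s(D)$ be its first two moments under $P_D$. Both are bounded.

For $S$ consisting of $m$ copies of $z$, we have $Q_{D,S}=\sum_ic_iP_{D-iz}$ with $c_i=\binom mi\rho^{-i}(1-1/\rho)^{m-i}$. The binomial moment identities give
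$$\sum c_i=1,\qquad\sum c_i\Big(\frac m\rho-i\Big)=0,\qquad\sum c_i\Big(\frac m\rho-i\Big)^2=-\frac{m(1-\rho)}{\rho^2}.$$
Integrate the square of $\langle z/\sqrt k,\,a-\sum_{z'\in D}z'\rangle+m\sqrt k/\rho$ against $Q_{D,S}\ge0$. This gives
$$\sum_ic_i\Big[s(D-iz)+2\sqrt k\Big(\frac m\rho-i\Big)b(D-iz)\Big]\ge\frac{km(1-\rho)}{\rho^2}.$$
Average over all datasets in which every record has multiplicity between $m$ and $m+n$. As $n\to\infty$, a fixed shift changes the average of a bounded function by $o(1)$. So the average of $s$ is at least $km(1-\rho)/\rho^2-o(1)$.

Now average over $z$. The mean of $zz^\top/k$ is $I/(kd)$, so
$$\sigma^2\ge km(1-\rho)/\rho^2.\tag{6}$$
The same argument with a single record type and $k=d=1$ proves the lower bound in (d). The geometric noise of Section 3 attains it.

**The term in $kd$.** If $kd<16$, (6) suffices. Otherwise, a greedy packing gives at least $e^{kd/8}$ records at pairwise Hamming distance at least $kd/4$. Their Euclidean distances are at least $\sqrt k$.

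Put $n=\lfloor4\sigma\sqrt d\rfloor+1$. The open balls of radius $n\sqrt k/2$ around the points $nz$ are disjoint. On $n$ copies of $z$, the learner lands in the corresponding ball with probability at least $1-4d\sigma^2/n^2\ge3/4$. By (2),
$$\tfrac34(1-\rho)^ne^{kd/8}\le1.$$
Since $-\ln(1-\rho)\le1.4\rho$, we get $5.6\rho\sigma\sqrt d\ge kd/8-1\ge kd/16$. So $\sigma^2\ge k^2d/(90\rho)^2$. Together with (6), this proves (c). ∎

### B.5 Proof of Theorem 3: upper bounds

We use Bernstein's growth inequality. A polynomial of degree at most $j$ that is bounded by $1$ on $[-1,1]$ satisfies
$$|p(w)|\le(2|w|+1)^j\qquad(w\in\mathbb C).\tag{7}$$

**Lemma 6 (Over-deletion is a random complex reweighting).** *There is a complex random variable $X$ with $\mathbb EX=0$ and $|X|=3/\rho$ such that the following holds. Suppose $P_D(h)=P_h(f(D))$, where $P_h$ is holomorphic near the set $\|\operatorname{Im}f\|_\infty\le3m/\rho$. Then, for $|S|\le m$ and independent copies $X_z$,*
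$$Q_{D,S}(h)=\mathbb E\operatorname{Re}P_h\Big(f(D)-\frac1\rho\sum_{z\in S}z+\sum_{z\in S}X_zz\Big).$$

*Proof.* Consider the functional $g\mapsto(1-1/\rho)g(1/\rho)+\rho^{-1}g(1/\rho-1)$. Its value on $w^j$ is
$$\mu_j=\rho^{-j}\Big(1-\frac{1-(1-\rho)^j}\rho\Big).$$
Thus $\mu_0=1$, $\mu_1=0$, and $|\mu_j|\le(j-1)\rho^{-j}$ for $j\ge2$. Let $X=(3/\rho)e^{i\theta}$, where $\theta$ has density
$$\frac1{2\pi}\Big(1+2\sum_{j\ge2}\mu_j(\rho/3)^j\cos j\theta\Big).$$
This is positive because $\sum_{j\ge2}(j-1)3^{-j}=1/4$. We have $\mathbb EX^j=\mu_j$. By power series, the functional equals $\mathbb Eg(X)$ for every $g$ holomorphic near the disc of radius $3/\rho$.

For $g(w)=P_h(f-z/\rho+wz)$, the functional equals $\Gamma_zP_h(f)$. Apply this to one record at a time and take real parts. ∎

**The linear bound.** Take $P_h(f)=e^{-f_h/\tau}/\sum_ge^{-f_g/\tau}$ with $\tau\ge4m/\rho$. On the set in Lemma 6, every exponential has argument at most $3/4<\pi/4$ in absolute value. Their sum is nonzero and obeys the same bound. So $\operatorname{Re}P_h>0$, and the selector is correctable. Its error is at most $\tau\ln(10N)$.

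For the other bound, we need a polynomial that approximates $1/x$ in a narrow complex sector. Put $b=0.01$. Let $n=3^\ell$ be the least power of $3$ with $n\ge3000\sqrt N$. Set $\Delta=\ell n$ and $\kappa=1/(36\ell)<0.01$.

**Lemma 7.** *There is a real polynomial $G$ of degree at most $\Delta/2$ such that $|xG(x)-1|\le0.01$ whenever $|x-x_0|\le\kappa x_0$ for some $x_0\in[b,N+b]$.*

*Proof.* Put $s=\sqrt{x/(8N)}$ and $\vartheta=\arcsin s$. Then $1/(30\sqrt N)\le|s|\le1/2$, and $|\operatorname{Im}\vartheta|\le2|\operatorname{Im}s|\le2\kappa|s|$.

For odd $r$, the function $C_r=\sin(r\vartheta)/(r\sin\vartheta)$ is a polynomial in $x$ of degree $(r-1)/2$. It equals $1$ at $x=0$ and satisfies
$$|C_r|\le e^{r|\operatorname{Im}\vartheta|}\min\{1,1/(r|s|)\}.$$
Let $H=\prod_{j=1}^{\ell}C_{3^j}^{\,n/3^j}$. Its degree is at most $\Delta/2$. Since $n|s|\ge100$, some $j\le\ell$ has $3\le3^j|s|<9$. Therefore
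$$|H|\le e^{\ell n|\operatorname{Im}\vartheta|}\,3^{-n|s|/9}\le e^{-n|s|/18}<0.01.$$
Take $G=(1-H)/x$. ∎

**The selector.** Let $\pi(w)$ be the polynomial proportional to $G(b+w)^2$ with $\int_0^N\pi=1$. By Lemma 7, the normalising constant is at least $97$, and $\int_{1/2}^N\pi\le0.03$. Whenever $b+w$ lies in the region of Lemma 7, we have $|\pi(w)|\le110$ and $|\arg\pi(w)|\le0.05$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define
$$W(\theta)=\sum_g\Phi(\theta-f_g),\qquad I_h(f)=\int_{\mathbb R}\varphi(\theta-f_h)\,\pi(W(\theta))\,d\theta.$$
For real $f$, we have $I_h\ge0$ and $\sum_hI_h=\int W'\pi(W)=1$. Choose $L>0$ by $e^{-L^2/2}=10^{-6}/N$, and put
$$\gamma=\frac\kappa{2(L+1)},\qquad\tau=\frac{\sqrt{108m\Delta}}{\rho\gamma},\qquad P_h(f)=(1-b)\,I_h(f/\tau)+\frac bN.$$

**Accuracy.** View the integrand of $I_h(f)$ as a joint density of $(\theta,h)$. Then $W(\theta)$ has density $\pi$. The event $\theta>\min_gf_g$ forces $W>1/2$, so it has probability at most $0.03$. The event $f_h>\theta+L$ has probability at most $110N\Phi(-L)<0.01$. The uniform part adds at most $0.01$. So the selector has error
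$$\tau L=O\big(\sqrt m\,N^{1/4}\log^{5/2}N/\rho\big).$$

**Near the real space.** Suppose $\|\operatorname{Im}f\|_\infty\le\gamma$. Let $W_0$ be $W$ computed at $\operatorname{Re}f$. For real $x$ and $|y|\le\gamma$,
$$|\Phi(x+iy)-\Phi(x)|\le2\gamma\varphi(x)\le2\gamma\big((L+1)\Phi(x)+e^{-L^2/2}\big).$$
The last step uses the Mills bound $\varphi(x)/\Phi(x)\le L+1$ for $x\ge-L$. Summing gives $|W-W_0|\le\kappa(W_0+b)$, so Lemma 7 applies for every $\theta$.

If $|\theta-\operatorname{Re}f_h|\le L$, then $|\arg\varphi(\theta-f_h)|\le L\gamma<0.01$. There the integrand has positive real part. The remaining $\theta$ contribute at most $440\,\Phi(-L)$ in modulus. Hence
$$\operatorname{Re}I_h(f)\ge-10^{-3}/N.\tag{8}$$

**Far from the real space.** Let $y=\|\operatorname{Im}f\|_\infty$. Integrating $\varphi$ along horizontal lines gives $|W|\le Ne^{y^2/2}$. Apply (7) to $\pi$ on $[0,N]$. It follows that $I_h$ is entire and
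$$|I_h(f)|\le110\cdot7^\Delta e^{\Delta y^2}.\tag{9}$$

In Lemma 6, put $Y=\|\operatorname{Im}\sum_SX_zz\|_\infty/\tau$. Hoeffding's inequality gives $\Pr[Y>y]\le2Ne^{-6\Delta y^2/\gamma^2}$. Integrating this tail gives
$$\mathbb E\big[e^{\Delta Y^2};\,Y>\gamma\big]\le4Ne^{-3\Delta}.$$
By (9), the event $Y>\gamma$ contributes at most $440Ne^{-\Delta}\le10^{-3}/N$ in modulus. With (8), we get $Q_{D,S}(h)\ge(b-0.002)/N>0$. ∎

### B.6 Proof of Theorem 3: lower bound

We use two published results.

- **Whitney's inequality** (Sendov, 1987). Let $g$ be continuous on $[-1,1]$. If all its equally spaced $j$-th differences inside the interval are at most $\omega$ in absolute value, then $g$ is uniformly within $6\omega$ of a polynomial of degree below $j$.
- **The degree of OR** (Nisan and Szegedy, 1994). A real polynomial within $1/3$ of OR on $\{0,1\}^n$ has degree at least $\sqrt{n/6}$.

Take a correctable selector with error $\alpha>0$. Fix $n\le N-1$ and a large integer $\Lambda$. Use the records $\mathcal X=\Lambda^{-1}\mathbb Z^n\cap[-1,1]^n$, padded with zeros. Let $\psi(D)$ be the probability of choosing one of the first $n$ candidates. Then
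$$\psi\le0.1\ \text{ if }\min_{i\le n}f_i>\alpha,\qquad\psi\ge0.9\ \text{ if }\min_{i\le n}f_i<-\alpha.\tag{10}$$

**Step 1: reduce to a function of the scores.** Identify datasets with count vectors. The vectors in $\mathbb Z^{\mathcal X}$ with total score zero form a lattice. It contains $\mathbf 1$, since $\mathcal X=-\mathcal X$. Let $b_1,\dots,b_r$ be a basis.

For $D\in\mathbb Z^{\mathcal X}$, average $\psi(D+t^2\mathbf 1+\sum_li_lb_l)$ over $1\le i_l\le t$. For large $t$ these are all valid datasets. Along a subsequence, the averages converge for every $D$. The limit is invariant under the lattice, so it depends only on $f\in\Lambda^{-1}\mathbb Z^n$.

Call the limit $\psi(f)$. It satisfies (10). By Theorem 1, it also satisfies $0\le\Gamma_z^j\psi\le1$ for $z\in\mathcal X$ and $j\le m$.

**Step 2: high differences are small.** On bounded functions of $f$,
$$\Gamma_z^{-1}=\sum_{i\ge0}\rho(1-\rho)^iM_z^{-i-1}.$$
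So $\Gamma_z^{-r}$ averages over a shifted negative binomial distribution. For $r\ge2$ and $|\omega|\le\pi$, its characteristic function has modulus
$$\big(1+4(1-\rho)\rho^{-2}\sin^2(\omega/2)\big)^{-r/2}\le\big(1+r\omega^2/(\pi\rho)^2\big)^{-1}.$$
By Fourier inversion, its largest atom is at most $2\rho/\sqrt r$. This also holds for $r=1$. The distribution is unimodal, so $(I-M_z)\Gamma_z^{-r}$ has norm at most $4\rho/\sqrt r$ on bounded functions.

For $1\le j\le m$, take $r=\lfloor m/j\rfloor$. Then
$$|(I-M_z)^j\psi|=\big|\big((I-M_z)\Gamma_z^{-r}\big)^j\,\Gamma_z^{rj}\psi\big|\le\big(6\rho\sqrt{j/m}\big)^j.\tag{11}$$

**Step 3: smooth the function.** Extend $\psi$ to $\mathbb R^n$ by rounding down to the grid. Convolve it with a Gaussian of standard deviation $\alpha/(20\sqrt n)$ per coordinate, and call the result $\Psi$. It still satisfies (11), and its Lipschitz constant is bounded independently of $\Lambda$.

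For $x\in\{0,1\}^n$, put $g(u)=\Psi(2\alpha\mathbf 1-4\alpha ux)$. The Gaussian has norm above $\alpha/2$ with probability at most $0.01$. So for large $\Lambda$, (10) gives
$$|g(1)-\mathrm{OR}(x)|\le0.11.$$
Differentiating the Gaussian kernel gives $|g^{(j)}|\le(80n)^j\sqrt{j!}$.

**Step 4: approximate along each line.** A $j$-th difference on $[-1,1]$ has step at most $2/j$. In score space, this step is $\lceil8\alpha/j\rceil$ times a vector of $[-1,1]^n$. Round that vector to $\mathcal X$ and use (11). As $\Lambda\to\infty$, the difference is at most
$$\big(48\alpha\rho/\sqrt{jm}+3\sqrt{j/m}\big)^j+o(1).$$
Set
$$j_0=\lceil(1920\alpha\rho)^2/m\rceil,\quad J=\lfloor m/14400\rfloor,\quad\Delta=3j_0+10,\quad B=800n.$$
Assume for now that
$$J\ge\Delta\log_2B+10.\tag{12}$$
For $j_0\le j\le J$, the base of the power above is at most $1/20$. So for large $\Lambda$, the $j$-th differences are at most $10^{-j}$. Whitney's inequality gives polynomials $p_j$ of degree below $j$ with $|g-p_j|\le6\cdot10^{-j}$ on $[-1,1]$.

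Apply (7) to $p_{j_0}$ and to each $p_{j+1}-p_j$. On the circle $|w|=2$,
$$|p_J(w)|\le2\cdot5^{j_0}+\sum_{j\ge1}7\cdot2^{-j}\le4\cdot5^{j_0}.$$
By Cauchy's estimate, the coefficients of $p_J$ of degree at least $\Delta$ have total modulus at most $8\cdot5^{j_0}2^{-\Delta}<0.01$.

**Step 5: pass to the Taylor polynomial.** Let $T$ be the Taylor polynomial of $g$ at $0$ of degree $J-1$. By Step 3, $|g-T|\le10^{-J}$ on $[-1/B,1/B]$. So $|T-p_J|\le7\cdot10^{-J}$ there.

By (7) and Cauchy's estimate, the $i$-th coefficient of $T-p_J$ has modulus at most $7\cdot2^{-J}(B/2)^i$. By (12), these bounds sum to less than $0.01$ over $i<\Delta$. Combining this with Step 4,
$$\Big|g(1)-\sum_{i<\Delta}\frac{g^{(i)}(0)}{i!}\Big|\le0.03.$$
By the chain rule, the sum is a polynomial in $x$ of degree below $\Delta$. It is within $0.14$ of OR. So (12) implies $\Delta>\sqrt{n/6}$.

**Step 6: choose $n$.** Let $n=\min\{N-1,\lfloor(c_0m/\ln m)^2\rfloor\}$. Choose $c_0$ so small that $J\ge\sqrt n\log_2(800n)+10$ for large $m$. If $\Delta\le\sqrt{n/6}$, then (12) holds, which contradicts Step 5.

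Hence $3j_0+10>\sqrt{n/6}$. For $m,N\ge C$, this gives $\alpha\ge c\sqrt m\,n^{1/4}/\rho$, which is the claim. ∎

### B.7 Proofs of Corollary 4 and Remark 5

**Corollary 4.** Take a learner of either kind that uses $n$ examples and succeeds with probability at least $1/2$. By (2), or by group privacy, there are a fixed distribution $P_0$ and a number $\theta>0$ with $P_0\ge\theta P_D$ for all datasets of size $n$.

So, for any target and input distribution, a list of $\lceil2\theta^{-1}\ln(1/\beta)\rceil$ draws from $P_0$ contains an accurate hypothesis with probability at least $1-\beta$. The list does not depend on the data.

Choose from the list by softmax on training errors, with $\tau=\max\{4m/\rho,2/\varepsilon\}$. This learner is correctable by B.5, and it is $(\varepsilon,0)$-differentially private. The list and $\tau$ do not grow with the sample size. Uniform convergence on the list therefore shows that it is a PAC learner. ∎

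**Remark 5, pipelines.** In B.3, take $v=8\ln(24m/\delta)/\rho^2$. Drop $\lambda_\varepsilon$ from both the learner and the trial, and always accept. By (5), $\eta\le\delta/(8m)$, so $\|\nu-\nu^+/w\|_1=2(w-1)\le\delta/(2m)$.

The trial and $Q_{D,S}$ mix the same transcript distributions over $t$. Their weights are $(\nu^+/w)^{\otimes s}$ and $\nu^{\otimes s}$. These differ in norm by at most $(1+\delta/(2m))^m-1\le\delta$. Now use (3), which holds for signed measures.

**Remark 5, selection.** Let the learner use softmax at temperature $\tau$. Let the rule apply the same softmax to $f(D)-\rho^{-1}\sum_Sz$. This differs from $f(D\setminus F)$ by a centred sum $e$. Hoeffding's lemma gives $\mathbb E\|e\|_\infty\le\rho^{-1}\sqrt{m\ln(2N)/2}$. The two softmax distributions are within total variation $2\|e\|_\infty/\tau$. Take $\tau=\sqrt{2m\ln(2N)}/(\rho\delta)$. ∎

## Appendix C: Novelty audit

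| Result | Closest earlier work or borrowed tool | What is added |
|---|---|---|
| Theorem 1 | The problem of Goel et al.; Horvitz–Thompson weights; Möbius inversion | The characterisation of exact rules |
| Theorem 2(a), (b) | Norm-exponential noise; ratio induction in the style of Heilmann and Lieb; rejection sampling for complete requests (Ullah and Arora) | Positivity at the optimal noise level, and a sampler for adaptive rounds |
| Theorem 2(c), (d) | Packing (Hardt and Talwar); classical averaging over translations | The sharp variance bound (6) |
| Theorem 3 | Softmax selection; Ingham's multiscale products; the inequalities of Whitney and of Nisan and Szegedy | Complex reweighting, the $N^{1/4}$ selector, and the link to polynomial degree |
| Corollary 4 | The random-list argument of Beimel et al. (2019) | Its application to correctable learners |
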